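# The Tensor Order of Universal Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from linear layers that are equivariant to a permutation group $G\le S_n$ are universal when their hidden tensors have sufficiently high order. How high must this order be? Maron et al. showed that $n(n-1)/2$ suffices, and a later construction of Ravanbakhsh gives $n-1$. We determine the minimal order exactly for every group for which it exceeds $\lceil n/3\rceil+1$. Namely, for $k\ge n/3+1$, networks of order $k$ are universal if and only if $G$ is $2k$-closed. The threshold is optimal up to an additive constant. We also prove that the orders $\lfloor n/2\rfloor$ and $\lfloor\log_4|G|\rfloor+1$ each suffice for every group, and that both bounds are attained. All constructions use four hidden equivariant layers.

## 1. Introduction

A standard way to build a symmetry into a neural network is to require each linear layer to commute with it. For a group $G\le S_n$ permuting the input coordinates, the hidden layers are tensors indexed by $k$-tuples of coordinates. Each channel has $n^k$ entries, so it is important to know the smallest order $k$ at which these networks approximate all continuous invariant functions. We denote it by $d(G)$.

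Maron, Fetaya, Segol and Lipman (2019a) proved that $d(G)\le n(n-1)/2$ for $n\ge3$, and that the alternating group needs order at least $(n-2)/2$. They also showed that first order universality forces $G$ to be 2-closed. The converse fails, as Pál (2026) deduced from a theorem of Chen et al. (2019).

The best general upper bound we know of comes from Ravanbakhsh (2020), who proved that a hidden layer containing a regular orbit gives universality. This yields $d(G)\le b(G)\le n-1$ for nontrivial $G$, where $b(G)$ is the base size. For transitive groups he obtains an order of about $\log_2$ of the size of a point stabilizer. Another line of work reduces approximation to the separation of inputs (Chen et al., 2019; Azizian & Lelarge, 2021; Pacini et al., 2025). We use that reduction, and our task is to decide when all orbits are separated.

We first prove that $2k$-closedness is sufficient for universality at every order $k\ge n/3+1$. This is a converse, at high orders, to the obstruction found by Maron et al. Next, we halve the bound $n-1$ and the logarithmic bound above, and give matching examples. Finally, we construct $2k$-closed groups of degree $3k+10$ whose networks of order $k$ are not universal, so the constant $1/3$ cannot be lowered.

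## 2. Preliminaries and main results

Let $n\ge2$ and $G\le S_n$. The group acts on vectors by $(g\cdot x)_i=x_{g^{-1}(i)}$. It acts on tensors $Z\in\mathbb R^{n^k\times a}$ by $(g\cdot Z)_{u,j}=Z_{g^{-1}(u),j}$, where $u\in[n]^k$ and $j$ is the channel. We fix a continuous non-polynomial activation $\sigma$, applied entrywise.

**Definition 1** (Maron et al., 2019a). A *$G$-invariant network of order $k\geq 1$* is a function
$$F=\rho\circ h\circ L_r\circ\sigma\circ\dots\circ\sigma\circ L_1:\mathbb R^n\to\mathbb R .$$
Here the $L_i$ are equivariant affine maps between tensors of order at most $k$, the map $h$ is invariant and affine, and $\rho$ is a multilayer perceptron (MLP).

These networks are *universal* if they approximate every continuous $G$-invariant function uniformly on every compact set. The number of channels is unrestricted.

**Definition 2** (Wielandt, 1969). The *$t$-closure* $G^{(t)}$ is the group of permutations that agree, on each set of at most $t$ points, with some element of $G$. The group $G$ is *$t$-closed* if $G^{(t)}=G$. The least such $t\ge1$ is denoted $c(G)$.

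Our main result is the following.

**Theorem 1.** *Let $G\le S_n$ and $k\ge n/3+1$. Then $G$-invariant networks of order $k$ are universal if and only if $G$ is $2k$-closed. Moreover, every $G\le S_n$ satisfies*
$$\lceil c(G)/2\rceil\ \le\ d(G)\ \le\ \max\big\{\lceil c(G)/2\rceil,\ \lceil n/3\rceil+1\big\}.$$

For $A\subseteq[n]$, let $G_A$ be the pointwise stabilizer of $A$. The next bounds need no closure assumption.

**Theorem 2.** *Let $G\le S_n$.*

*(a) $d(G)\le\lfloor n/2\rfloor$, with equality for $G=A_n$.*

*(b) $d(G)\le|P|+\lfloor\log_4|G_P|\rfloor+1$ for every $P\subseteq[n]$. For $P=\emptyset$ and each $s\ge1$, equality holds for some group of order $4^s$.*

The upper bounds in both theorems are achieved with four hidden equivariant layers, of orders $1,k,k,k$. The range of $k$ in Theorem 1 is essentially the largest possible:

**Theorem 3.** *For all $k\ge4$ and $n\ge3k+10$, there is a $2k$-closed group $G\le S_n$ whose invariant networks of order $k$ are not universal.*

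We use some standard terminology (Dixon & Mortimer, 1996). A *base* is a set $A$ with $G_A$ trivial, and $b(G)$ is the least size of a base. A *block* is a nonempty subset $\Delta$ of an orbit such that each $g(\Delta)$ equals $\Delta$ or is disjoint from it. If $A$ meets a block $\Delta$, then $G_A$ preserves $\Delta$. We write $\mathrm{cl}(A)$ for the set of points fixed by $G_A$, and $\mathrm{Alt}(\Delta)$ for the group of even permutations supported in $\Delta$.

## 3. Universality for closed groups

The main work is the sufficiency part of Theorem 1. Necessity is proved in Section 4.

**Proposition 1.** *If $n\le3k-3$ and $G$ is $2k$-closed, then $G$-invariant networks of order $k$ are universal.*

The proof has four parts:

(i) We reduce universality to showing that two inputs with the same *profile* lie in one orbit.

(ii) We partition $[n]$ according to the structure of $G$. This assigns to each input $x$ a cost $\mu$, the size of a set of points which, once fixed, lets the values of $x$ identify all other points.

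(iii) If $\mu>k$, we certify the orbit of $x$ using two sets of at most $k$ points.

(iv) If $\mu\le k$, we construct one permutation relating the two inputs and show that it lies in $G^{(2k)}$.

### 3.1. Proof of Proposition 1

**Part (i).** For $z\in\mathbb R^n$ and $|A|\le k$, define profiles $p_j(A,z)$ recursively.

- $p_1(A,z)$ lists, for each orbit $O$ of $G_A$ on $[n]$, the multiset $\{\!\{z_i:i\in O\}\!\}$.
- $p_{j+1}(A,z)$ lists, for each set $A'$ with $|A'|\le k$, the multiset $\{\!\{p_j(A',g\cdot z):g\in G_A\}\!\}$.

This is a variant of Weisfeiler–Leman refinement, which Maron et al. (2019b) simulated by tensor networks in the case of graphs. Write $x\sim_A^jz$ if $p_j(A,x)=p_j(A,z)$. The definition gives three properties.

**(P1)** The function $p_j(A,\cdot)$ is $G_A$-invariant. Taking $A'=A$ shows that $p_{j+1}(A,z)$ determines $p_j(A,z)$.

**(P2)** If $x\sim_A^{j+1}z$ and $|A'|\le k$, then $x\sim_{A'}^jg\cdot z$ for some $g\in G_A$.

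**(P3)** If $x\sim_A^1z$, then $x$ and $z$ agree on $\mathrm{cl}(A)$. They also have the same multiset of values on $[n]$, and on each block that meets $A$.

Call $x$ and $y$ *$k$-equivalent* if $x\sim_\emptyset^4y$. The next lemma is proved in the appendix.

**Lemma 1.** *If any two $k$-equivalent vectors lie in the same $G$-orbit, then networks with four hidden equivariant layers, of orders $1,k,k,k$, are universal.*

Applying (P2) twice, and then (P1), gives a consequence that we use repeatedly. If $x,y$ are $k$-equivalent and $|U|,|W|\le k$, then
$$\text{some } z\in G\cdot y \text{ satisfies both } x\sim_U^1z \text{ and } x\sim_W^1z. \tag{1}$$

**Part (ii).** We need two estimates on bases, also proved in the appendix. The first is Bochert's classical argument. The second follows from a theorem of Moscatiello & Roney-Dougal (2022), which is our only use of the classification of finite simple groups.

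**Lemma 2.** *Let $H\le S_m$.*

*(a) If $H$ contains no 3-cycle, then $2b(H)\le m$.*

*(b) If $m\ge5$ and $H$ is primitive and does not contain $A_m$, then $2b(H)\le m$ and $3b(H)\le m+5$.*

**Proposition 2.** *For every $G\le S_n$, the set $[n]$ has a partition into parts of three kinds, called cells, free blocks and passive blocks, with the following properties.*

*(a) Each cell $D$ has a subset $B_D$ with $D\subseteq\mathrm{cl}(B_D)$, $\ 2|B_D|\le|D|$ and $3|B_D|\le|D|+5$.*

*(b) Free and passive blocks are blocks of $G$ of size at least two. Each free block $\Delta$ satisfies $|\Delta|\le4$ or $\mathrm{Alt}(\Delta)\le G$.*

*(c) If a set $B$ contains every $B_D$ and meets every free and every passive block, then $\mathrm{cl}(B)$ contains all cells and all passive blocks.*

*Proof.* Make each fixed point of $G$ a cell, with $B_D=\emptyset$. On each other orbit, choose a block system whose blocks are minimal subject to having at least two points. The setwise stabilizer of a chosen block induces a primitive group on it.

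Declare the chosen blocks of size at most four to be free. Call a larger chosen block *giant* if its induced group contains the alternating group, and *ordinary* otherwise. Make each ordinary block $D$ a cell, with $B_D$ a smallest base of its induced group. Since $B_D$ is nonempty, $G_{B_D}$ preserves $D$, and (a) follows from Lemma 2(b).

Let $N$ consist of the elements of $G$ that preserve every chosen block and fix every ordinary block pointwise. Then $N\trianglelefteq G$. On a giant block $\Delta$, the group induced by $N$ is normalized by $\mathrm{Alt}(\Delta)$. It is therefore trivial or contains $\mathrm{Alt}(\Delta)$. In the first case declare $\Delta$ passive.

It remains to treat the other giant blocks. Let $M\trianglelefteq G$ be the last term of the derived series of $N$. It induces the alternating group on each remaining block. It fixes all other points, because $S_4$ is solvable.

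Scott's lemma (Scott, 1980) states that a subdirect product of finitely many nonabelian simple groups is a direct product of full diagonal subgroups on disjoint sets of factors. Hence $M=M_1\times\dots\times M_s$, where the $M_t$ have disjoint supports. The support of a given $M_t$ is a union
$$\Sigma=\Delta_1\cup\dots\cup\Delta_\ell$$
of remaining blocks of a common size $m\ge5$, and $M_t$ acts faithfully on each of them as the alternating group. The $M_t$ are the minimal normal subgroups of $M$, so $G$ permutes them by conjugation. In particular, an element of $G$ fixing a point of $\Sigma$ normalizes $M_t$ and preserves $\Sigma$. We partition $\Sigma$ in one of three ways.

*Case $\ell=1$.* Here $\mathrm{Alt}(\Delta_1)\le G$, and we declare $\Delta_1$ free.

*Case $\ell=2$ and $m\ge7$.* Every automorphism of $A_m$ is induced by $S_m$, so there is an $M_t$-equivariant bijection $i\mapsto i'$ from $\Delta_1$ to $\Delta_2$. The stabilizer of $i$ in $M_t$ fixes exactly the points $i,i'$ of $\Sigma$. The group $G_{\{i\}}$ normalizes this stabilizer, and hence fixes $i'$. Make each pair $D=\{i,i'\}$ a cell, with $B_D=\{i\}$.

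*All other cases.* Make $D=\Sigma$ a cell. Let $B_D$ consist of $m-1$ points of $\Delta_1$ and one point from each of $\Delta_2,\dots,\Delta_{\ell-1}$. An element $g\in G_{B_D}$ normalizes $M_t$, preserves every $\Delta_j$, and fixes $\Delta_1$ pointwise. Since $M_t$ is faithful on $\Delta_1$, the element $g$ centralizes $M_t$. The centralizer of $A_m$ in $S_m$ is trivial, so $g$ fixes $D$ pointwise. We have $|B_D|=m+\ell-3$. If $\ell\ge3$, then
$$|D|-3|B_D|=(m-3)(\ell-3)\ge0.$$
Otherwise $(|D|,|B_D|)$ is $(10,4)$ or $(12,5)$. In each case (a) holds.

Finally, let $B$ be as in (c). An element of $G_B$ fixes all cells pointwise and preserves all free and passive blocks. It therefore lies in $N$, and so fixes the passive blocks pointwise. ∎

Fix this partition, and let $x,y$ be $k$-equivalent. By Lemma 1, it suffices to prove $y\in G\cdot x$.

A *level set* of a block $\Delta$ is a maximal subset of $\Delta$ on which $x$ is constant. Let $\ell_\Delta$ be the number of level sets. Define
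$$\mu_\Delta=\begin{cases}\max\{1,\,|\Delta|-\ell_\Delta\}&\Delta\text{ free},\\ 1&\Delta\text{ passive},\end{cases}\qquad\quad \mu=\sum_D|B_D|+\sum_\Delta\mu_\Delta .$$
Here and below, $D$ ranges over cells and $\Delta$ over free and passive blocks.

**Part (iii).** Suppose that $\mu\ge k+1$. For each $\Delta$ we choose a nonempty set $I_\Delta\subseteq\Delta$ with $|I_\Delta|\le|\Delta|-\mu_\Delta$ and the following property:

> $(*)$ If $z$ agrees with $x$ on $I_\Delta$ and has the same multiset of values as $x$ on $\Delta$, then $g\cdot z$ agrees with $x$ on $\Delta$ for some $g\in G$ supported in $\Delta$.

If $\mu_\Delta=1$, take all points of $\Delta$ but one, and let $g$ be the identity. Otherwise $\Delta$ is free, $x$ has a repeated value on $\Delta$, and $|\Delta|-\mu_\Delta=\ell_\Delta$. There are three possibilities.

- If $\ell_\Delta=1$, take any single point. The identity works.
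- If $\mathrm{Alt}(\Delta)\le G$, take any single point. Some permutation of $\Delta$ carries $z|_\Delta$ to $x|_\Delta$, and the repeated value lets us make it even.
- In the remaining case $|\Delta|=4$ and $\ell_\Delta=2$. Take a smallest level set. The identity works, since $x$ is constant on the rest of $\Delta$.

Consider the following disjoint items: the sets $B_D$, and the individual points of the sets $I_\Delta$. Their total size is at most
$$n-\mu-\sum_D\big(|D|-2|B_D|\big), \tag{2}$$
and each term of the last sum is nonnegative. Put items into a set $U$ one at a time, stopping at the first item that would make $|U|>k$. Let $W$ be the union of the items not in $U$.

We claim that $|W|\le k$. This is clear if all items fit. If the first rejected item is a point of some $I_\Delta$, then $|U|=k$, and (2) gives $|W|\le n-2k-1\le k$. If it is a set $B_D$, then $|U|\ge k+1-|B_D|$, and (2) gives
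$$|W|\le n-2k-2+\big(3|B_D|-|D|\big)\le n-2k+3\le k .$$

Take $z\in G\cdot y$ as in (1). Each $B_D$ lies wholly in $U$ or wholly in $W$. By (P3), the vector $z$ agrees with $x$ on every cell and on every $I_\Delta$. Each $\Delta$ meets $U$ or $W$, so $z$ and $x$ have the same multiset of values on it. Applying $(*)$ to the blocks one after another transforms $z$ into $x$. Thus $y\in G\cdot x$.

**Part (iv).** Suppose that $\mu\le k$. We associate two small sets with any $T\subseteq[n]$.

For a free block $\Delta$ meeting $T$, start with $T\cap\Delta$ and delete one point from each level set that is entirely contained in $T$. If nothing remains, put one point back. Call the result $C_\Delta(T)$. Before the last step the set misses a point of every level set, so $1\le|C_\Delta(T)|\le\mu_\Delta$. By construction:

> $(**)$ If $i\in(T\cap\Delta)\setminus C_\Delta(T)$, then all other points of the level set of $i$ lie in $C_\Delta(T)$.

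Let $C(T)$ be the union of these sets. Let $Q(T)$ consist of all the $B_D$, one point from each passive block, and one point from each free block disjoint from $T$. Then
$$|C(T)|+|Q(T)|\le\mu\le k. \tag{3}$$
By Proposition 2(c), the set $\mathrm{cl}(C(T)\cup Q(T))$ contains every point outside the free blocks.

*The permutation.* Put $B=C([n])\cup Q([n])$. Each nontrivial orbit of $G_B$ lies in $\Delta\setminus C_\Delta([n])$ for a free block $\Delta$. By $(**)$, the vector $x$ is injective on every orbit of $G_B$.

By (P2), we may replace $y$ by a vector in its orbit and assume $x\sim_B^3y$. Then $x$ and $y$ have the same multiset of values on each orbit of $G_B$. Hence $y$ is also injective on these orbits, and there is a permutation $\pi$ preserving each of them such that
$$y_{\pi(i)}=x_i\qquad(i\in[n]).$$
That is, $y=\pi\cdot x$. Since $G$ is $2k$-closed, it remains to show that $\pi\in G^{(2k)}$.

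*Splitting a test set.* Let $|T|\le2k$. Let $T_1$ be the part of $T$ inside the free blocks, and put $T_0=T\setminus T_1$. Let $R$ be whichever of $T_0$ and $Q(T)$ has fewer points, breaking a tie arbitrarily. Then $|R\cup T_1|\le2k$, and $|R\cup C(T)|\le k$ by (3). For either choice of $R$ we have $T_0\subseteq\mathrm{cl}(R\cup C(T))$. We can therefore partition $R\cup T_1$ into sets $U,W$ with
$$|U|,|W|\le k,\qquad R\cup C(T)\subseteq U,\qquad T\subseteq\mathrm{cl}(U)\cup W .$$

By (P2) there is $g_1\in G_B$ with $x\sim_U^2g_1^{-1}\cdot y$. By (P2) again there is $g\in g_1G_U$ with $x\sim_W^1g^{-1}\cdot y$. We show that $g$ agrees with $\pi$ on $\mathrm{cl}(U)\cup W$.

*Agreement on $\mathrm{cl}(U)$.* For $i\in\mathrm{cl}(U)$, property (P3) gives $y_{g_1(i)}=x_i=y_{\pi(i)}$. Both indices lie in the $G_B$-orbit of $i$, on which $y$ is injective. Hence $g(i)=g_1(i)=\pi(i)$.

*Agreement on $W$.* Let $i\in W$, and let $\Delta$ be the free block containing $i$. Both $B$ and $U$ meet $\Delta$, so both $\pi$ and $g$ preserve $\Delta$. By (P3) we have $y_{g(i)}=x_i$. Thus $i'=\pi^{-1}(g(i))$ lies in the level set of $i$. If $i'\ne i$, then $i'\in U$ by $(**)$. This gives $g(i')=\pi(i')=g(i)$, which is impossible. Hence $g(i)=\pi(i)$.

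So $\pi$ agrees with an element of $G$ on every set of at most $2k$ points. Therefore $\pi\in G$ and $y\in G\cdot x$. This completes the proof of Proposition 1. ∎

### 3.2. Order bounds for arbitrary groups

*Proof of the upper bounds in Theorem 2.* By Lemma 1, it suffices in each case to show that $k$-equivalent vectors $x,y$ lie in one orbit.

(a) Let $k=\lfloor n/2\rfloor$, and choose disjoint sets $U,W$ of size $k$. The vector $z$ in (1) agrees with $x$ in at least $n-1$ coordinates and has the same multiset of values. Hence $z=x$.

(b) Let $s=\lfloor\log_4|G_P|\rfloor+1$ and $k=|P|+s$, so that $|G_P|<4^s$. By (P2) we may assume $x\sim_P^3y$. For $S\subseteq[n]$, let $\delta_S(z)$ be $1$ if $z$ agrees with $x$ on $S$, and $0$ otherwise. Put
$$\nu_S(z)=\sum_{g\in G_P}\delta_S(g\cdot z).$$

Suppose $|S|\le2s$. Write $S=S'\cup S''$ with $|S'|,|S''|\le s$, and put $U=P\cup S'$. The quantity
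$$\sum_{g\in G_U}\delta_S(g\cdot z)=\delta_{S'}(z)\sum_{g\in G_U}\delta_{S''}(g\cdot z)$$
is determined by $p_2(U,z)$. Replace $z$ by $g'\cdot z$ and sum over $g'\in G_P$. Since $G_U\le G_P$, this shows that $|G_U|\,\nu_S(z)$ is determined by $p_3(P,z)$. Thus $\nu_S(x)=\nu_S(y)$ whenever $|S|\le2s$.

We finish with the counting argument that Müller (1977), building on Lovász (1972), used for edge reconstruction. Suppose $y\notin G_P\cdot x$. Then $\nu_{[n]}(x)\ne\nu_{[n]}(y)$. Choose an inclusion-minimal $S$ for which $\eta=\nu_S(x)-\nu_S(y)$ is nonzero. We have $|S|\ge2s+1$.

For $J\subseteq S$, let $e_J(z)$ count the $g\in G_P$ for which $\{i\in S:(g\cdot z)_i=x_i\}=J$. Inclusion–exclusion and the minimality of $S$ give
$$e_J(x)-e_J(y)=\sum_{J\subseteq I\subseteq S}(-1)^{|I\setminus J|}\big(\nu_I(x)-\nu_I(y)\big)=(-1)^{|S\setminus J|}\eta .$$
So $e_J(x)\ge1$ for at least half of the subsets $J$. It follows that $|G_P|=\sum_Je_J(x)\ge2^{|S|-1}\ge4^s$, a contradiction. ∎

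### 3.3. Examples

**Groups with large bases.** We recall Wielandt's bound $c(G)\le b(G)+1$. If $B$ is a base and $\pi\in G^{(|B|+1)}$, then the elements of $G$ that agree with $\pi$ on the sets $B\cup\{i\}$ all coincide, so $\pi\in G$. Proposition 1 now gives
$$d(G)\le\max\big\{\lfloor b(G)/2\rfloor+1,\ \lceil n/3\rceil+1\big\}. \tag{4}$$

**Groups without large alternating subgroups.** Let $m\ge3$, and suppose that $G$ contains no $\mathrm{Alt}(\Delta)$ with $|\Delta|>m$. The 3-cycles of $G$ generate a product of groups $\mathrm{Alt}(\Delta_j)$ on disjoint sets, which $G$ permutes. Fix all but one point of each $\Delta_j$. The resulting stabilizer fixes every $\Delta_j$ pointwise and contains no 3-cycle. Applying Lemma 2(a) on the remaining points gives $b(G)\le(1-1/m)n$. By (4),
$$d(G)\le\frac{m-1}{2m}\,n+2. \tag{5}$$
In particular, every solvable group satisfies $d(G)\le3n/8+2$. Section 4 shows that these bounds are tight up to the additive constant.

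**The extremal group.** Let $n\ge12$ be even and $d(G)=n/2$. Proposition 1, with $k=n/2-1$, shows that there is some $\pi\in G^{(n-2)}\setminus G$. For each pair $i\ne j$, an element of $G$ agreeing with $\pi$ outside $\{i,j\}$ must equal $\pi\circ(i\,j)$. Hence $G$ contains every product of two transpositions, and so $G=A_n$. Thus $A_n$ is the only group of degree $n$ that needs order $n/2$.

## 4. Matching lower bounds

If all networks of order $k$ agree on two vectors $x,y$ in different orbits, then they cannot approximate the continuous invariant function $\mathrm{dist}(\cdot,G\cdot x)$ on $\{x,y\}$. The next proposition is the obstruction of Maron et al. (2019a), stated for general $G$ and $k$.

**Proposition 3.** *If $G$-invariant networks of order $k$ are universal, then $G$ is $2k$-closed.*

*Proof.* An affine layer is equivariant exactly when its weights and biases are constant on orbits of index tuples. In a network of order $k$ these tuples have length at most $2k$, and on such tuples $G$ and $G^{(2k)}$ have the same orbits. Every network of order $k$ is therefore $G^{(2k)}$-invariant. If $\pi\in G^{(2k)}\setminus G$ and $x$ has distinct coordinates, then $x$ and $\pi\cdot x$ lie in different $G$-orbits and are not separated. ∎

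Propositions 1 and 3 together prove Theorem 1.

*Proof of the equality statements in Theorem 2.* For $m\ge2$ and $r\geq1$, let $G_{m,r}=(S_m)^r\cap A_{mr}$, acting on $r$ disjoint sets of size $m$. A set $T$ of fewer than $r(m-1)$ points misses two points in one of these sets. Composing with the transposition of these two points changes the sign of a permutation without changing it on $T$. So every element of $(S_m)^r$ agrees on $T$ with an element of $G_{m,r}$. Proposition 3 gives
$$d(G_{m,r})\ge\lceil r(m-1)/2\rceil .$$
For $r=1$ this reads $d(A_n)\ge\lfloor n/2\rfloor$. For $m=2$ and $r=2s+1$, the group has order $4^s$ and needs tensor order at least $s+1$. ∎

The groups $G_{m,r}$ also match (5), and $G_{4,r}$ is solvable. The sharpness of Müller's bound in its original setting is discussed by Buchwalder (2010).

## 5. Closed groups below the threshold

We now combine several parity constraints, in the spirit of Cai, Fürer and Immerman (1992). Each constraint can be checked on $2k$ points, which makes the group closed. On a suitable input, however, a network of order $k$ cannot use two of them.

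*Proof of Theorem 3.* Choose disjoint sets $\Delta_1,\dots,\Delta_6\subseteq[n]$ of sizes $k,k,4,3,3,k$. Let $\Gamma=\prod_e\mathrm{Sym}(\Delta_e)$, fixing all other points. For $J\subseteq[6]$, put
$$\chi_J(\gamma)=\prod_{e\in J}\mathrm{sgn}(\gamma|_{\Delta_e}),\qquad w(J)=\sum_{e\in J}\big(|\Delta_e|-1\big).$$
We write subsets of $[6]$ as strings. Let $G$ be the common kernel of $\chi_{156}$, $\chi_{246}$ and $\chi_{345}$. The characters of $\Gamma/G\cong\mathbb Z_2^3$ are the $\chi_J$ for the following eight sets.

| $J$ | $\emptyset$ | $345$ | $156$ | $246$ | $123$ | $1245$ | $1346$ | $2356$ |
|---|---|---|---|---|---|---|---|---|
| $w(J)$ | $0$ | $7$ | $2k$ | $2k$ | $2k+1$ | $2k+2$ | $2k+3$ | $2k+3$ |

*The group is $2k$-closed.* An element $\pi\in G^{(2k)}$ preserves the orbits of $G$, and so lies in $\Gamma$. The value $\chi_J(\pi)$ is determined by the images of $w(J)$ points, namely all but one point of each $\Delta_e$ with $e\in J$. The three defining sets have $w(J)\le2k$, so $\pi\in G$.

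*Decomposing a layer.* Let $L$ be a $G$-equivariant affine map between tensors of order at most $k$. We include invariant layers, which have output order zero. The group $\Gamma/G$ acts on the space of such maps by conjugation. Hence $L=\sum_JL_J$, summed over the table, where
$$L_J(\gamma\cdot Z)=\chi_J(\gamma)\,\gamma\cdot L_J(Z)\qquad(\gamma\in\Gamma). \tag{6}$$
Each weight or bias of $L_J$ is indexed by at most $2k$ points. If $w(J)>2k$, these points miss two points of some $\Delta_e$ with $e\in J$. Applying (6) to their transposition shows that the coefficient equals its negative. So $L_J=0$ for the last four sets in the table.

*Two more components vanish on symmetric inputs.* Let $H=\ker\chi_{345}$. Let $\Lambda$ be the subgroup of elements of $H$ supported in $\Delta_4\cup\Delta_5\cup\Delta_6$. Suppose that $Z$ is fixed by $\Lambda$, and let $u$ be an output index tuple.

If $u$ misses two points of $\Delta_6$, let $\gamma$ be their transposition. Otherwise $u$ contains at most one point outside $\Delta_6$, so it misses two points in each of $\Delta_4$ and $\Delta_5$. In that case let $\gamma$ be the product of these two transpositions. In both cases $\gamma$ lies in $\Lambda$, fixes $u$, and satisfies $\chi_{156}(\gamma)=\chi_{246}(\gamma)=-1$. By (6), the entries of $L_{156}(Z)$ and $L_{246}(Z)$ at $u$ vanish.

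Thus, on $\Lambda$-fixed tensors, $L$ agrees with the $H$-equivariant map $L_\emptyset+L_{345}$. Both this map and the activation send $\Lambda$-fixed tensors to $\Lambda$-fixed tensors. By induction on depth, every $G$-invariant network of order $k$ agrees on $\Lambda$-fixed inputs with an $H$-invariant network.

*Two inputs that are not separated.* Let $x$ take distinct values on $\Delta_1\cup\Delta_2\cup\Delta_3$ and vanish elsewhere. Let $\tau$ be a transposition in $\Delta_1$. Both $x$ and $\tau\cdot x$ are $\Lambda$-fixed, and $\tau\in H$. So every network of order $k$ agrees on them. On the other hand, any $\gamma\in\Gamma$ with $\gamma\cdot x=\tau\cdot x$ has $\chi_{123}(\gamma)=-1$, and hence lies outside $G$. The two inputs are in different $G$-orbits, so the networks are not universal. ∎

## 6. Conclusion

For orders $k\ge n/3+1$, failure of $2k$-closedness is the only obstruction to the universality of invariant networks. Slightly below $n/3$ a second obstruction appears, caused by symmetries of the input. The largest order needed by a group of degree $n$ is exactly $\lfloor n/2\rfloor$.

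We leave three questions open. The first is the exact threshold, since our results do not cover $3k-2\le n\le3k+9$. The second is whether the constant $1/3$ can be lowered for transitive groups, as the groups of Section 5 are intransitive. The third is how many channels are needed at the optimal order.

## A. Proofs

**Proof of Lemma 1.** Fix $x,y$ in different orbits, so that $p_4(\emptyset,x)\ne p_4(\emptyset,y)$. Let $X=G\cdot x\cup G\cdot y$, a finite set.

For $1\le j\le4$, let $V_j$ be the set of functions on $X$ of the form $\lambda\circ E$, where
$$E=\sigma\circ L_j\circ\dots\circ\sigma\circ L_1.$$
Here $L_1$ has output order one, the other equivariant layers have output order $k$, and $\lambda$ is any affine functional, not necessarily invariant. Concatenating channels shows that $V_j$ is a vector space. Since $E$ is equivariant, $V_j$ is closed under the substitutions $z\mapsto g\cdot z$ for $g\in G$.

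Let $j\le3$ and $|A|\le k$, and suppose that $\phi=\lambda\circ E\in V_j$ is $G_A$-invariant. Choose $u\in[n]^k$ containing all points of $A$. Its stabilizer $G_u$ is contained in $G_A$. Writing $\mathbf e_v$ for the standard basis tensors, define
$$L(Z)=\frac1{|G_u|}\sum_{g\in G}\lambda(g^{-1}\cdot Z)\,\mathbf e_{g(u)} .$$
This map is affine and equivariant, and $L(E(z))_u=\phi(z)$ for $z\in X$. Hence $\sigma\circ\phi\in V_{j+1}$.

By Leshno et al. (1993), the functions $v\mapsto\sigma(\alpha\cdot v+\beta)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^s$. On a finite set they therefore span all functions. Applying the previous paragraph to affine combinations, we obtain:

> $(\dagger)$ If $\phi_1,\dots,\phi_s\in V_j$ are $G_A$-invariant, then every function of $(\phi_1,\dots,\phi_s)$ belongs to $V_{j+1}$.

We claim that for every $A$ with $|A|\le k$, the profile $p_j(A,\cdot)$ is determined on $X$ by finitely many $G_A$-invariant functions in $V_j$.

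For $j=1$, use the counts $\sum_{i\in O}\mathbf 1[z_i=a]$, where $O$ is an orbit of $G_A$ and $a$ is a coordinate value occurring in $X$. These lie in $V_1$, because on $X$ each indicator is a linear combination of functions $\sigma(\alpha z_i+\beta)$.

Suppose the claim holds for $j$. By $(\dagger)$, the indicator $\mathbf 1[p_j(A',z)=\theta]$ lies in $V_{j+1}$ for every $A'$ with $|A'|\le k$ and every profile $\theta$ occurring on $X$. So do the $G_A$-invariant functions
$$\sum_{g\in G_A}\mathbf 1[p_j(A',g\cdot z)=\theta].$$
These determine $p_{j+1}(A,z)$, which proves the claim.

Taking $j=4$ and $A=\emptyset$ gives a $G$-invariant function $\lambda\circ E$ on $X$ that separates $x$ from $y$. Replacing $\lambda$ by its $G$-average $h$ does not change this function on $X$. Thus the continuous invariant functions $h\circ E$, with hidden orders $1,k,k,k$, separate all orbits in $\mathbb R^n$.

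Now let $K\subset\mathbb R^n$ be compact. By the Stone–Weierstrass theorem on $(G\cdot K)/G$, every continuous invariant function is uniformly approximated on $K$ by polynomials in finitely many functions $h\circ E$. We compute these functions in parallel channels and approximate the polynomial by the MLP $\rho$. Taking the last equivariant layer in Definition 1 to be the identity gives the required network. ∎

**Proof of Lemma 2.** (a) Let $B$ be a smallest base, and suppose $|B|>m/2$. Its complement is not a base, so some nonidentity $g\in H$ is supported in $B$. Let $i$ be a point moved by $g$. Some nonidentity $g'\in H$ fixes $B\setminus\{i\}$ pointwise, and it must move $i$. The supports of $g$ and $g'$ meet in exactly one point, so their commutator is a 3-cycle, a contradiction.

(b) By Jordan's theorem, a primitive group containing a 3-cycle contains $A_m$. So (a) gives $b(H)\le\lfloor m/2\rfloor$. This also implies $3b(H)\le m+5$ when $m\le11$.

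For $m\ge12$ we use Theorem 1 of Moscatiello & Roney-Dougal (2022). It states that a primitive group $H$ of degree $m$ satisfies one of the following:

1. $b(H)\le\lceil\log_2m\rceil+1$.
2. $H=M_{24}$, with $m=24$ and $b(H)=7$.
3. $(A_q)^r\le H\le S_q\wr S_r$, in the product action on $r$-tuples of $j$-subsets of $[q]$, where $1\le j\le q/2$ and $m=\binom qj^r$.

In the first two cases the inequality $3b(H)\le m+5$ is immediate.

In the third case, some family of at most $q-1$ subsets of size $j$ separates all points of $[q]$. To find one, keep adding a subset that separates two points not yet separated; each step increases the number of classes. An element of $H$ fixing the constant tuples $(Y,\dots,Y)$, for $Y$ in this family, can only permute the $r$ positions. Add $r-1$ further tuples, the $t$-th of which differs from a constant tuple in position $t$ alone. This gives a base, so $b(H)\le q+r-2$.

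If $r=1$, then $j\ge2$, because $H$ does not contain $A_m$. In this case
$$3(q-1)\le\tbinom q2+3\le m+3.$$
If $r\ge2$, then
$$3(q+r-2)\le q^r+5\le m+5.$$
Indeed, the first inequality holds for $r=2$, and increasing $r$ by one adds $3$ to its left side and at least $4$ to its right side. ∎
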